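\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ho}{\mathsf{H}}
\newcommand{\Rips}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lfs}{\mathrm{lfs}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Parameter-free Homology Inference in Polynomial Time\\ for Smooth Manifolds of Any Known Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dense sample of a $d$-manifold has at least exponentially many points in $d$, but the Rips complexes used to infer its homology can have $2^{\Omega(d^2)}$ simplices per point. Their size is therefore not polynomial in the size of the input when $d$ varies. We remove this obstacle. We show that there is an absolute constant $\eps>0$ with the following property. Given $d$ and $n$ points that lie on a smooth closed $d$-manifold in $\R^k$ and are $\eps$-dense with respect to its local feature size, a deterministic algorithm computes all integral homology groups of the manifold, and its cohomology ring over any prime field. It runs on a real RAM in time polynomial in $n$ and $k$, with a polynomial that does not depend on $d$, and it needs no scale parameter. The algorithm builds two complexes out of cubes, and together they have no more cells than the smallest $\eps$-dense sample has points. In contrast, on the round sphere, a simplicial complex with short edges that carries the fundamental class must have superpolynomial size. Our constant $\eps$ is extremely small, so the result concerns complexity and is not a practical recipe.
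\end{abstract}

\section{Introduction}

To infer the homology of a manifold from a point sample, one builds a complex on the sample and applies linear algebra to it. Dey, Dong and Wang~\cite{DDW} singled out two obstacles in this approach: the scale of the complex has to be chosen, and the complex is large. They showed that the dimension $d$ of the manifold can take the place of the scale. From a sample that is $\eps$-dense with respect to the local feature size~\cite{AB99}, they compute a \emph{lean feature size}, thin the sample accordingly, and read the Betti numbers from a pair of Rips-like complexes.

Their solution treats $d$ as a constant, in two places. First, the error bound for their tangent spaces contains a factor $d!$, so the admissible $\eps$ shrinks with $d$. Second, even after thinning, a point has $2^{\Omega(d)}$ neighbors that are pairwise adjacent, and these span $2^{\Omega(d^2)}$ simplices of dimension $d$. Some dependence on $d$ is harmless. A dense sample already has $n\geq 2^{\Omega(d)}$ points, so a factor $2^{O(d)}$ is polynomial in the input size. A factor $2^{\Theta(d^2)}$ is not: for a sphere sampled with $n=2^{\Theta(d)}$ points, it equals $n^{\Theta(\log n)}$. This leaves a basic question. Once enough data has been collected, can the homology of the manifold be computed in time polynomial in the amount of data?

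The standard size reductions do not answer it. The \v{C}ech complexes of~\cite{NSW08} and the Rips pairs of~\cite{CO08} work at a density independent of $d$, but they need a scale and contain the same large cliques. Sheehy's sparse filtration~\cite{Sh13} has a $j$-skeleton of size $2^{O(\lambda j)}n$ in doubling dimension $\lambda$. The bounds for the tangential Delaunay complex~\cite{BG14} contain a factor $2^{O(d^2)}$. The closest work on size is that of Choudhary, Kerber and Raghvendra~\cite{CKR16,CKR19,CKR21}, who approximate Rips and \v{C}ech filtrations using lattices. With cubical complexes they obtain $2^{O(k)}n$ cells and approximation factor $2k^{1/4}$, where $k$ is the \emph{ambient} dimension~\cite{CKR21}. One can reduce $k$ to $O(\log n)$ by a random projection, but both the factor and the number of cells per point then grow with $n$. For general metric spaces, approximations of linear size do not exist~\cite{Mc26}.

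In this paper we answer the question affirmatively, in the sampling model of~\cite{DDW}. The manifold is smooth and closed, its dimension is known, and the sample is free of noise and may be arbitrarily non-uniform. We require $\eps$-density for one very small absolute constant $\eps$. In a number of real RAM operations polynomial in $n$ and $k$, uniformly in $d$, we construct two cell complexes and a map between them whose image in homology is the homology of the manifold (Theorem~\ref{thm:main}). The total number of cells, over all dimensions, is at most the size of the \emph{smallest} $\eps$-dense sample, and in particular at most $n$. To the best of our knowledge, no earlier method has polynomial running time, or a complex of linear size, uniformly in the dimension. We also show that it is necessary to leave the usual simplicial constructions. On a sphere, a simplicial complex that carries the fundamental class and has edges no longer than the local feature size needs $n^{\Omega(\log\log n)}$ simplices, where $n$ is the size of a smallest sample (Proposition~\ref{prop:lower}).

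The algorithm has two stages. The first follows the plan of~\cite{DDW}, with new ingredients that make all constants independent of $d$. It estimates tangent spaces, computes a lean feature size, and rescales distances by it. Cavanna and Sheehy~\cite{CS18} made adaptive samples uniform by means of a path metric. We need the new distance to be Euclidean, and obtain it from a kernel.

The second stage contains the main idea. We encode each point by a binary string, using hash functions of the kind known from nearest neighbor search~\cite{KOR00,DIIM04}, and replace the cliques around the point by a small Hamming neighborhood in a cube. Neighborhoods are glued only if their points are close. A point therefore has to be distinguished only from the points in a shell around it, and it stops reading its string as soon as that has happened. Different points thus live in cubes of different dimensions. This makes the average cost of a point polynomial in the number of its neighbors, which is $2^{O(d)}$, and independent of $n$ and $k$. The thinning in the first stage pays for that factor.

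\section{Sparsification}

Let $\X\subset\R^k$ be a smooth compact manifold without boundary, of dimension $d\geq1$. It need not be connected or orientable. We write $T_x$ for the tangent space at $x$, regarded as a linear subspace, and $\Pi_x$ for the orthogonal projection onto it. For subspaces $T,T'$ of equal dimension, the operator norm of the difference of their projections is the maximum of $\dist(v,T')$ over unit vectors $v\in T$. Running time counts arithmetic operations, comparisons and square roots of real numbers. \emph{Polynomial} always refers to a polynomial independent of $d$.

\paragraph{Feature size and sampling condition.}
The \emph{local feature size} $\lfs(x)$ is the distance from $x\in\X$ to the medial axis of $\X$. It is positive and $1$-Lipschitz. We use two standard estimates, which hold in all dimensions~\cite{GW04}. For $x,y\in\X$, and $v\in T_x$ with $|v|\leq\lfs(x)/4$,
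\begin{equation}\label{eq:standard}
\dist(y-x,T_x)\leq\frac{|y-x|^2}{2\,\lfs(x)},
\qquad
\dist(x+v,\X)\leq\frac{2|v|^2}{\lfs(x)} .
\end{equation}
A finite set $P\subset\X$ is an \emph{$\eps$-sample} if $\dist(x,P)\leq\eps\,\lfs(x)$ for all $x\in\X$. Let $N_\eps(\X)$ be the least cardinality of an $\eps$-sample. Throughout the paper we fix
\[
K=10^{38},\qquad a=\frac1{650K^2},\qquad \beta=\frac a{10},\qquad \eps=a^{10}.
\]
These values are not optimized. What matters is that they depend on nothing.

\begin{assumption}
The input consists of $d$ and an $\eps$-sample $P$ of $\X$ with $n$ points.
\end{assumption}

\begin{proposition}\label{prop:density}
Let $x\in\X$, let $f=\lfs(x)$, and let $P'$ be any $\eps$-sample.
\begin{enumerate}
\item If $v\in T_x$ and $|v|\leq\sqrt\eps f$, then $\dist(x+v,P')\leq4\eps f$.
\item At least $(4\sqrt\eps)^{-d}$ points of $P'$ lie within $2\sqrt\eps f$ of $x$.
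\item If $p\in\X$ and $|p-x|\leq\eps f$, then $\|\Pi_p-\Pi_x\|\leq9\sqrt\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
By~\eqref{eq:standard}, some $y\in\X$ lies within $2\eps f$ of $x+v$. Since $\lfs(y)\leq2f$, the first claim follows. The sample points obtained in this way lie within $2\sqrt\eps f$ of $x$. Balls of radius $4\eps f$ around their projections to $x+T_x$ cover a $d$-ball of radius $\sqrt\eps f$, and comparing volumes gives the second claim.

For the third, let $v\in T_x$ be a unit vector. There is $q\in P'$ with $|q-p-\sqrt\eps fv|\leq5\eps f$. As $|q-p|\leq2\sqrt\eps f$ and $\lfs(p)\geq f/2$, estimate~\eqref{eq:standard} gives $\dist(q-p,T_p)\leq4\eps f$. Hence $\dist(v,T_p)\leq9\sqrt\eps$.
\end{proof}

By the second claim, a search through $2^{O(d)}$ directions is affordable. We use this in Appendix~\ref{app:tangent} to prove the following.

\begin{proposition}\label{prop:tangent}
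In polynomial time one can compute, for each $p\in P$, a $d$-dimensional subspace $\tilde T_p$ whose projection $\tilde\Pi_p$ satisfies $\|\tilde\Pi_p-\Pi_p\|\leq\beta/4$.
\end{proposition}

\subsection{Lean feature size}

As in~\cite{DDW}, we detect features by chords that leave the tangent space. We need only the lengths of these chords, so our version of the lean feature size omits the midpoints and the empty ball test used there.

\begin{definition}
A pair $(p,q)\in P\times P$ is \emph{steep} if $\dist(q-p,\tilde T_p)>\beta|q-p|$. Let $\ell(p)$ be the least length of a steep pair $(p,q)$, or $\infty$ if there is none. The \emph{lean feature size} at $y\in\R^k$ is
\[
g(y)=\min_{p\in P}\,\bigl(|y-p|+\ell(p)\bigr).
\]
\end{definition}

\begin{theorem}\label{thm:lean}
The function $g$ is finite, positive and $1$-Lipschitz. For $x,y\in\X$:
\begin{enumerate}
\item $g(x)\geq\beta\,\lfs(x)$;
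\item if $|y-x|\leq g(x)/2$, then $\dist(y-x,T_x)\leq2\beta|y-x|$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $|q-p|<\beta\,\lfs(p)$, then $\dist(q-p,\tilde T_p)\leq(\frac\beta2+\frac\beta4)|q-p|$ by~\eqref{eq:standard} and Proposition~\ref{prop:tangent}. Thus $\ell(p)\geq\beta\,\lfs(p)$, and the first claim follows since $\lfs$ is $1$-Lipschitz.

For the second, put $L=|y-x|$. If $L\leq\beta\,\lfs(x)$, use~\eqref{eq:standard}. Otherwise $\lfs(x)\leq L/\beta$ and $\lfs(y)\leq2L/\beta$. The sample points $p,q$ nearest to $x,y$ then satisfy
\[
|p-x|+|q-y|\leq3\eps L/\beta\leq\beta L/10 .
\]
So $|q-p|\leq1.1L$, while $\ell(p)\geq g(x)-|x-p|\geq1.9L$. The pair $(p,q)$ is therefore not steep, and $\dist(y-x,\tilde T_p)\leq1.2\beta L$. The claim follows because $\|\tilde\Pi_p-\Pi_x\|\leq\beta/4+9\sqrt\eps\leq\beta/2$.

If there were no steep pair, this argument would apply to all $x,y\in\X$. But a chord realizing the diameter of $\X$ is normal to $\X$. Hence $g$ is finite, and it is a minimum of finitely many positive $1$-Lipschitz functions.
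\end{proof}

\subsection{A Euclidean scaled distance}

We now measure distances in units of $g$. The construction is in the spirit of the nonstationary kernels of spatial statistics~\cite{PS06}. For $x,y\in\R^k$, define $D(x,y)\geq0$ by
\[
D(x,y)^2=1-\frac{2g(x)g(y)}{g(x)^2+g(y)^2+|x-y|^2}
=\frac{|x-y|^2+(g(x)-g(y))^2}{g(x)^2+g(y)^2+|x-y|^2}.
\]

\begin{proposition}\label{prop:scaled}
Every finite subset of $(\R^k,D)$ embeds isometrically in a Euclidean space, and an embedding can be computed in polynomial time. Moreover,
\begin{equation}\label{eq:compare}
D(x,y)\leq\frac{2|x-y|}{g(x)}\ \text{ always},\qquad
\frac{|x-y|}{g(x)}\leq2D(x,y)\ \text{ if } D(x,y)\leq\frac1{10}.
\end{equation}
\end{proposition}
\begin{proof}
We have
\[
1-D(x,y)^2=2\int_0^\infty g(x)e^{-sg(x)^2}\,g(y)e^{-sg(y)^2}\,e^{-s|x-y|^2}\,ds .
\]
Gaussian kernels are positive semidefinite, so this kernel is too. Its diagonal is $1$. A Cholesky factorization gives unit vectors $\Phi(x)$ with these inner products, and then $D(x,y)=|\Phi(x)-\Phi(y)|/\sqrt2$.

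Put $t=|x-y|/g(x)$. Since $|g(x)-g(y)|\leq t\,g(x)$, the second formula for $D$ gives
\[
\frac{t}{\sqrt2\,(1+t)}\leq D(x,y)\leq\sqrt2\,t .
\]
If $D(x,y)\leq1/10$, the left inequality forces $t<0.17$, and then $t\leq2D(x,y)$.
\end{proof}

\subsection{Computing the subsample}

\begin{algorithm}[h]
\caption{{\sc Thin}$(P,d)$}
\begin{algorithmic}[1]
\STATE Compute $\tilde T_p$ and $\ell(p)$ for all $p\in P$, and then $g$ and $D$ on $P$.
\STATE $Q:=\emptyset$.
\STATE For each $p\in P$ in turn, add $p$ to $Q$ if $D(p,q)\geq a/4$ for all $q\in Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:thin}
The output $Q$ of {\sc Thin} has the following properties.
\begin{enumerate}
\item Every $x\in\X$ has a point $q\in Q$ with $D(x,q)<a/2$.
\item For every $x\in Q$, at most $(3/a)^d$ points $q\in Q$ satisfy $D(x,q)\leq1/25$.
\item $|Q|\leq(4\sqrt\eps)^d\,N_\eps(\X)$.
\end{enumerate}
\end{theorem}
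\begin{proof}
The point $p\in P$ nearest to $x$ has $D(x,p)\leq2\eps/\beta\leq a/4$, and some $q\in Q$ has $D(p,q)<a/4$. This proves the first claim.

By~\eqref{eq:compare}, distinct $q,q'\in Q$ satisfy $|q-q'|\geq a\,g(q)/8$. The points counted in the second claim lie within $0.08\,g(x)$ of $x$, so they are at least $0.115\,a\,g(x)$ apart. By Theorem~\ref{thm:lean} they lie within $0.016\,a\,g(x)$ of $x+T_x$. Their projections are thus at least $0.08\,a\,g(x)$ apart in a $d$-ball of radius $0.08\,g(x)$. There are at most $(1+2/a)^d$ of them.

Finally, $|q-q'|\geq\frac{a\beta}8\max\{\lfs(q),\lfs(q')\}$ and $a\beta/8>4\sqrt\eps$. So the balls of radius $2\sqrt\eps\,\lfs(q)$ around the points $q\in Q$ are disjoint. Apply Proposition~\ref{prop:density}(2) to each ball, with $P'$ a smallest $\eps$-sample.
\end{proof}

\section{Cubical compression}\label{sec:cubes}

This section does not involve the manifold. Let $Q$ be any set of $N$ points in a Euclidean space, which we may take to be $\R^N$, and let $D$ be its distance. The Rips complex $\Rips_t$ consists of all subsets of $Q$ of diameter at most $t$. Fix two scales $r_1>0$ and $r_2\geq Kr_1$, and put
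\[
\Delta=\max_{q\in Q}\,\#\{q'\in Q: D(q,q')\leq2Kr_2\}.
\]
We will replace the Rips complexes at these scales, in all dimensions at once, by complexes with $O(N\Delta^4)$ cells.

\subsection{Cuts and codes}

A \emph{cut} is a map $s:Q\to\{0,1\}$. It \emph{splits} $q,q'$ if $s(q)\neq s(q')$. We use the hash functions of~\cite{DIIM04}, reduced modulo $2$ and with limited independence.

\begin{proposition}\label{prop:cuts}
For $R>0$, one can list in polynomial time a probability distribution on cuts with the following properties. A pair with $D(q,q')\leq2R$ is split with probability at most $D(q,q')/(8R)$. A pair with $R<D(q,q')\leq2R$ is split with probability at least $1/25$.
\end{proposition}
\begin{proof}
Take a vector $\xi\in\{\pm1\}^N$ of $4$-wise independent unbiased signs from a sample space of polynomial size~\cite{ABI86}, and take $\theta$ uniform in $[0,1)$. Put
\[
s(q)=\lfloor\langle\xi,q\rangle/(8R)+\theta\rfloor \bmod 2 .
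\]
Let $y=D(q,q')/(8R)$ and $t=|\langle\xi,q-q'\rangle|/(8R)$. Then $\mathbb Et^2=y^2$ and $\mathbb Et^4\leq3y^4$, so H\"older's inequality gives $y/\sqrt3\leq\mathbb Et\leq y$. Given $\xi$, the probability of a split is the distance from $t$ to the nearest even integer, which lies between $t-t^2$ and $t$. The overall probability thus lies between $y/\sqrt3-y^2$ and $y$. The lower bound exceeds $1/25$ for $1/8<y\leq1/4$.

For each $\xi$, the values of $\theta$ fall into at most $N+1$ intervals on which $s$ is constant. Before hashing, translate each component of the graph of pairs at distance at most $2R$ so that it contains the origin. This does not affect the analysis. It makes the arguments of the floor polynomially bounded, so that floors can be found by comparisons.
\end{proof}

A \emph{code} consists of $M$ \emph{rounds}, where round $i$ is a pair of cuts $(s_i^1,s_i^2)$, one for each scale. For $\nu\in\{1,2\}$, it assigns to $q$ a string $s^\nu(q)\in\{0,1\}^M$. For $x,y\in[0,1]^M$, let $h_j(x,y)$ be the number of indices $i\leq j$ with $x_i\neq y_i$. This function satisfies the triangle inequality. Put
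\[
w_j^\nu(q)=\max\{h_j(s^\nu(q),s^\nu(u)) : u\in Q,\ D(q,u)\leq r_\nu\}.
\]

\begin{definition}
A pair $(q,q')$ is \emph{$\nu$-critical} if $Kr_\nu<D(q,q')\leq2Kr_\nu$. Such a pair is \emph{separated at time $j$} if
\[
h_j(s^\nu(q),s^\nu(q'))>6\,\bigl(w_j^\nu(q)+w_j^\nu(q')\bigr).
\]
The code is \emph{complete} if every critical pair is separated at some time $j\leq M$. In that case the \emph{depth} $m(q)$ is the least $m\geq0$ such that every critical pair containing $q$ is separated at some time $j\leq m$.
\end{definition}

Set $z=1/500$ and
\[
c_j(q)=(1+2z)^{2j}\,z^{-6(w_j^1(q)+w_j^2(q))}\geq1 .
\]
The number $c_{m(q)}(q)$ will bound the number of cells contributed by $q$. We control its sum by the method of pessimistic estimators~\cite{Ra88}.

\begin{proposition}\label{prop:code}
In polynomial time one can compute a complete code with $M=O(\log 2N)$ and $\sum_qc_{m(q)}(q)\leq\frac12KN\Delta^4$.
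\end{proposition}
\begin{proof}
A \emph{configuration} is a tuple $(\nu,q,q',u_1,u_2,u')$ in which $(q,q')$ is $\nu$-critical and
\[
D(q,u_1)\leq r_1,\qquad D(q,u_2)\leq r_2,\qquad D(q',u')\leq r_\nu .
\]
There are at most $2N\Delta^4$ configurations. Call round $i$ \emph{bad} for a configuration if $s_i^1$ splits $q,u_1$, or $s_i^2$ splits $q,u_2$, or $s_i^\nu$ splits $q',u'$. Let $Z_j$ be the number of bad rounds among the first $j$, and let $H_j=h_j(s^\nu(q),s^\nu(q'))$. With $\Lambda=(2/z)^{12}=10^{36}$, give the configuration the weight
\[
(1+2z)^{2j}\,\Lambda^{Z_j}\,2^{-H_j}.
\]
Let $\Psi_j$ be the sum of all weights.

Suppose that $j$ rounds have been chosen. Draw the next two cuts from Proposition~\ref{prop:cuts}, with $R=Kr_1$ and $R=Kr_2$ respectively. For a given configuration, the round is bad with probability at most $3/(8K)$, and $H_j$ increases with probability at least $1/25$. Its weight is therefore multiplied, in expectation, by at most
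\[
(1+2z)^2\Bigl(1-\frac1{50}+\frac{3\Lambda}{8K}\Bigr)\leq1.01\cdot0.99=1-10^{-4}.
\]
We try all pairs of cuts in the two lists and keep one that minimizes $\Psi_{j+1}$. Then $\Psi_j\leq2N\Delta^4(1-10^{-4})^j$ for all $j$. We stop at the first $M$ with $\Psi_M<1$.

Suppose that a $\nu$-critical pair $(q,q')$ is not separated at time $j$. Choose $u_1,u_2,u'$ attaining the maxima in $w_j^1(q)$, $w_j^2(q)$, $w_j^\nu(q')$. Each of these three numbers is at most $Z_j$, so $H_j\leq12Z_j$. The weight of this configuration at time $j$ is thus at least
\begin{equation}\label{eq:weight}
(1+2z)^{2j}z^{-12Z_j}\geq c_j(q)\geq1 .
\end{equation}
Since $\Psi_M<1$, the code is complete.

If $m(q)=j+1$, some critical pair $(q,q')$ is not separated at time $j$, so~\eqref{eq:weight} applies. Different points $q$ give different configurations. Also $c_{j+1}(q)\leq1.01\,z^{-12}c_j(q)$, and points of depth $0$ contribute $1$ each. Hence
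\[
\sum_qc_{m(q)}(q)\leq N+1.01\,z^{-12}\sum_j\Psi_j
\leq N+2.02\cdot10^4\cdot500^{12}N\Delta^4\leq\tfrac12KN\Delta^4 . \qedhere
\]
\end{proof}

\subsection{Cubes and their interleaving}

Fix the code of Proposition~\ref{prop:code}. For $b\in\{3,6\}$, let
\[
E_q^\nu(b)=\{x\in[0,1]^M : h_j(x,s^\nu(q))\leq b\,w_j^\nu(q)\text{ for all }j\leq m(q)\}.
\]
This is a union of closed faces of the cube, and membership depends only on the first $m(q)$ coordinates. A $\nu$-critical pair is separated at some time $j\leq\min\{m(q),m(q')\}$. So the triangle inequality gives
\begin{equation}\label{eq:gap}
E_q^\nu(6)\cap E_{q'}^\nu(6)=\emptyset\quad\text{if $(q,q')$ is $\nu$-critical.}
\end{equation}

Define the \emph{pieces}
\[
Y_q^1=E_q^1(3)\times E_q^2(3),\qquad Y_q^2=E_q^2(6).
\]
The second factor of $Y_q^1$ is there to provide an explicit map between the two scales. Let $Y^\nu$ be the disjoint union of the pieces $\{q\}\times Y_q^\nu$, with $(q,x)$ and $(q',x)$ identified whenever $D(q,q')\leq Kr_\nu$. This relation is already transitive: two steps lead to a pair at distance at most $2Kr_\nu$ whose pieces meet, and by~\eqref{eq:gap} that distance is at most $Kr_\nu$. Thus $Y^\nu$ is a cubical complex in which each piece is a subcomplex. We write its points as $[q,x]$. There is a projection
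\[
\hat\pi:Y^1\to Y^2,\qquad [q,(x^1,x^2)]\mapsto[q,x^2].
\]
An \emph{owner} of a point of $Y^\nu$ is a point $q\in Q$ whose piece contains it. The set of owners has diameter at most $Kr_\nu$. It is constant on each open cube and can only grow on passing to a face.

\begin{proposition}\label{prop:interleave}
There are continuous maps $\alpha_\nu:\Rips_{r_\nu}\to Y^\nu$ and $\omega_\nu:Y^\nu\to\Rips_{Kr_\nu}$ such that $\omega_\nu\alpha_\nu$ is homotopic to the inclusion for $\nu=1,2$, and $\alpha_2\omega_1\simeq\hat\pi$.
\end{proposition}
\begin{proof}
Let $\psi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. We apply it coordinatewise. For a formal convex combination $p=\sum t_uu$ of points of $Q$, put $x^\nu(p)=\psi(\sum t_us^\nu(u))$. Its $i$-th coordinate can differ from $s_i^\nu(q)$ only if $\sum t_u|s_i^\nu(u)-s_i^\nu(q)|>\frac13$. Summing over $i\leq j$ gives
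\[
h_j(x^\nu(p),s^\nu(q))\leq3\sum_u t_u\,h_j(s^\nu(u),s^\nu(q)).
\]
Consequently,
\begin{equation}\label{eq:round}
x^\nu(p)\in E_q^\nu(3)\quad\text{if the support of $p$ lies within $r_\nu$ of $q$.}
\end{equation}
On a simplex with vertex $q$, define $\alpha_1(p)=[q,(x^1(p),x^2(p))]$ and $\alpha_2(p)=[q,x^2(p)]$. These maps do not depend on the choice of $q$.

To define $\omega_\nu$, send the barycenter of each cube to one of its owners and extend linearly over the barycentric subdivision. A point $y$ lies in the open simplex given by a chain of cubes $\sigma_0\subset\dots\subset\sigma_l$, with $y$ in the interior of $\sigma_l$. All owners of all these cubes are owners of $\sigma_0$. Hence $\omega_\nu$ maps into $\Rips_{Kr_\nu}$, and
\begin{equation}\label{eq:owners}
\text{the owners of $y$ and the support of $\omega_\nu(y)$ together have diameter at most $Kr_\nu$.}
\end{equation}
Every point in the support of $p$ owns $\alpha_\nu(p)$. By~\eqref{eq:owners}, the linear homotopy from $p$ to $\omega_\nu\alpha_\nu(p)$ stays in $\Rips_{Kr_\nu}$.

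Finally, let $y=[q,(x^1,x^2)]\in Y^1$ and $x'=x^2(\omega_1(y))$. Since $Kr_1\leq r_2$, statements~\eqref{eq:round} and~\eqref{eq:owners} give $x'\in E_q^2(3)$ and $\alpha_2\omega_1(y)=[q,x']$. The point $(1-t)x^2+tx'$ agrees with $s^2(q)$ in every coordinate in which both $x^2$ and $x'$ do, so it lies in $E_q^2(6)$. The formula $[q,(1-t)x^2+tx']$ is continuous on each piece and independent of the owner $q$. It is a homotopy from $\hat\pi$ to $\alpha_2\omega_1$.
\end{proof}

\subsection{Truncation to linear size}

The piece of $q$ is a product with the full cube of the rounds after $m(q)$. We now collapse these factors. In $Y^\nu$, identify $[q,x]$ with $[q,x']$ whenever $x$ and $x'$ agree in the first $m(q)$ rounds. Let $\bar Y^\nu$ be the quotient by the equivalence relation so generated.

\begin{proposition}\label{prop:truncate}
The space $\bar Y^\nu$ is a CW complex with at most $\sum_qc_{m(q)}(q)$ cells. The quotient map $Y^\nu\to\bar Y^\nu$ is a cellular homotopy equivalence.
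\end{proposition}
\begin{proof}
Define the depth of a point as the least depth of its owners. Let $y=[q,x]$, where $q$ is an owner of least depth, and consider the cube
\[
I_y=\{[q,x'] : x'\text{ agrees with }x\text{ in the first }m(q)\text{ rounds}\}.
\]
Suppose that $q'$ owns a point of $I_y$. If $m(q')<m(q)$, then $x$ lies in the piece of $q'$ as well, so $q'$ owns $y$. This is impossible, and hence $m(q')\geq m(q)$. An identification made by $q'$ therefore leaves the first $m(q)$ rounds unchanged and stays inside $I_y$. So $I_y$ is exactly the equivalence class of $y$, and all its points have depth $m(q)$.

It follows that $Y^\nu$ is partitioned into \emph{blocks} $[q,\sigma^\circ\times I]$ on which the depth equals $m(q)$. Here $\sigma^\circ$ is an open face of the cube of the first $m(q)$ rounds, and $I$ is the closed cube of the remaining rounds. Order the blocks by depth, and within one depth by $\dim\sigma$. Each point of $[q,\partial\sigma\times I]$ has smaller depth, or the same depth and a smaller face, so it lies in an earlier block.

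In this order, $Y^\nu$ is built by attaching $\sigma\times I$ along $\partial\sigma\times I$, and $\bar Y^\nu$ is built by attaching $\sigma$ along $\partial\sigma$. The projections $\sigma\times I\to\sigma$ and $\partial\sigma\times I\to\partial\sigma$ are homotopy equivalences. The gluing theorem~\cite[7.5.7]{Br06} says that compatible homotopy equivalences induce a homotopy equivalence of pushouts along cofibrations. By induction on the blocks, the quotient map is a homotopy equivalence.

The quotient map sends each open cube onto one open cell, its \emph{truncation}, by forgetting the rounds beyond its depth. This does not raise dimension. Hence $\bar Y^\nu$ is a CW complex and the map is cellular.

Each cell is a face of some piece, restricted to its first $m=m(q)$ rounds. For either scale $\mu$, a face of $E_q^\mu(6)$ so restricted differs from $s^\mu(q)$ in at most $6w$ coordinates, where $w=w_m^\mu(q)$. In each of them it is the opposite endpoint or the whole interval. The number of such faces is at most
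\[
\sum_{i\leq6w}\binom mi2^i\leq z^{-6w}(1+2z)^m .
\]
So either piece of $q$ has at most $c_{m(q)}(q)$ restricted faces.
\end{proof}

\begin{theorem}\label{thm:compress}
Let $Q$ be a set of $N$ points in a Euclidean space, and let $r_2\geq Kr_1>0$. In deterministic polynomial time one can construct CW complexes $A,B$ with at most $KN\Delta^4$ cells in total, a cellular map $\pi:A\to B$, and the integer matrices of $\pi$ and of the boundary operators, with the following property. There are continuous maps
\[
\Rips_{r_1}\xrightarrow{\ \alpha_1\ }A\xrightarrow{\ \omega_1\ }\Rips_{Kr_1}\subseteq\Rips_{r_2}\xrightarrow{\ \alpha_2\ }B\xrightarrow{\ \omega_2\ }\Rips_{Kr_2}
\]
such that $\omega_1\alpha_1$ and $\omega_2\alpha_2$ are homotopic to the inclusions, and $\alpha_2\omega_1\simeq\pi$.
\end{theorem}
\begin{proof}
Let $A=\bar Y^1$ and $B=\bar Y^2$. The map $\hat\pi$ respects the identifications, so it induces a cellular map $\pi$. Compose the maps of Proposition~\ref{prop:interleave} with the quotient maps and their homotopy inverses. The size bound follows from Propositions~\ref{prop:code} and~\ref{prop:truncate}.

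The spaces $Y^\nu$ are never built. For each $q$ we list the faces of its piece in the first $m(q)$ rounds, padded with zeros. For any cube we can find its owners by checking the definitions, and so find its truncation. We name the resulting cell by the first owner of least depth together with the truncated face. This removes duplicates.

Orient all cubes by the order of the coordinates. On chains, truncation sends a cube to its cell if no interval is forgotten, and to $0$ otherwise. The boundary of a cell is its usual cubical boundary followed by truncation. Its image under $\pi$ is obtained by forgetting the coordinates of scale $1$, under the same rule, and then truncating.
\end{proof}

\section{Homology inference}

We return to the manifold. From now on $Q$ is the output of {\sc Thin}, and $\Rips_t$ is its Rips complex for the scaled distance $D$.

\subsection{Interleaving with the manifold}

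The offset of $\X$ at the scale of $g$ may meet the medial axis, so the nearest point projection is not available. As in~\cite{DDW}, we use the flow of the distance function instead. The proof of the next statement is in Appendix~\ref{app:flow}.

\begin{proposition}\label{prop:retract}
Let $\Omega=\{y\in\R^k:\dist(y,\X)\leq g(y)/20\}$. There is a continuous map $\rho:\Omega\to\X$ with $|\rho(y)-y|\leq2\,\dist(y,\X)$.
\end{proposition}

\begin{proposition}\label{prop:rips}
There are maps $\lambda:\X\to\Rips_a$ and $\eta:\Rips_{1/50}\to\X$ such that $\eta\lambda\simeq\mathrm{id}_\X$. For $a\leq t\leq1/50$, the restriction $\lambda\eta:\Rips_t\to\Rips_{13t}$ is homotopic to the inclusion.
\end{proposition}
\begin{proof}
Let $\iota:\Rips_{1/50}\to\R^k$ be the linear extension of $Q\subset\R^k$. Let $p$ lie in a simplex of $\Rips_t$ with vertex $q$. By~\eqref{eq:compare}, $|\iota(p)-q|\leq2t\,g(q)$. Since $2t/(1-2t)\leq1/24$, the point $\iota(p)$ lies in $\Omega$. Put $\eta=\rho\iota$. Then $|\eta(p)-q|\leq6t\,g(q)$, so $D(\eta(p),q)\leq12t$.

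Let $\lambda(x)$ be the convex combination of the points $q\in Q$ with weights proportional to $\max\{0,\frac a2-D(x,q)\}$. It is well defined by Theorem~\ref{thm:thin}(1), and it lies in $\Rips_a$. We have $|\iota\lambda(x)-x|\leq a\,g(x)$, so the segment from $x$ to $\iota\lambda(x)$ lies in $\Omega$. Applying $\rho$ to these segments gives $\eta\lambda\simeq\mathrm{id}_\X$.

The supports of $p$ and $\lambda\eta(p)$ together have diameter at most $12t+a/2\leq13t$. A linear homotopy gives the last claim.
\end{proof}

\subsection{Computing the homology}

As in~\cite{CO08}, the homology is recovered as the image of a map between two complexes.

\begin{algorithm}[h]
\caption{{\sc CubeTopo}$(P,d)$}
\begin{algorithmic}[1]
\STATE $Q:=\mbox{\sc Thin}(P,d)$. Embed $(Q,D)$ in a Euclidean space by Proposition~\ref{prop:scaled}.
\STATE Compute $\pi:A\to B$ by Theorem~\ref{thm:compress}, with $r_1=a$ and $r_2=13Ka$.
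\STATE Return the image of $\pi_*:\Ho_*(A)\to\Ho_*(B)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\eps$ be the absolute constant fixed in Section~2. Let $\X\subset\R^k$ be a smooth compact manifold without boundary, of dimension $d\geq1$, and let $P\subset\X$ be an $\eps$-sample with $n$ points. The map $\pi:A\to B$ computed by {\sc CubeTopo}$(P,d)$ has the following properties.
\begin{enumerate}
\item The complexes $A$ and $B$ together have at most $N_\eps(\X)\leq n$ cells.
\item Up to homotopy, $\pi$ factors as $A\xrightarrow{F}\X\xrightarrow{G}B$, where $F$ has a right homotopy inverse and $G$ has a left one. Hence $\mathrm{im}\,\pi_*\cong\Ho_*(\X)$ for any coefficients, and $\mathrm{im}\,\pi^*\cong\Ho^*(\X)$ as graded rings over any field.
\item The map $\pi$, all groups $\Ho_i(\X;\mathbb Z)$, and the cohomology ring of $\X$ over any fixed prime field are computed deterministically in $(nk)^{O(1)}$ real RAM operations. The constants do not depend on $d$ or $\X$.
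\end{enumerate}
\end{theorem}
\begin{proof}
We have $Kr_2=1/50$, so $\Delta\leq(3/a)^d$ by Theorem~\ref{thm:thin}(2). By Theorems~\ref{thm:compress} and~\ref{thm:thin}(3), the number of cells is at most
\[
K\,(4\sqrt\eps)^d\,(3/a)^{4d}\,N_\eps(\X)=K\,(324a)^d\,N_\eps(\X)\leq N_\eps(\X).
\]

Put $F=\eta\omega_1$ and $G=\alpha_2\lambda$. Both $F\circ(\alpha_1\lambda)$ and $(\eta\omega_2)\circ G$ are homotopic to $\eta\lambda$, and hence to the identity. Proposition~\ref{prop:rips} with $t=Ka$ gives $GF=\alpha_2\lambda\eta\omega_1\simeq\alpha_2\omega_1\simeq\pi$. Thus $\pi_*$ is a surjection onto $\Ho_*(\X)$ followed by an injection. The same holds for the ring homomorphism $\pi^*$.

Steps 1 and 2 take polynomial time by the results above. The image of $\pi_*$ in degree $i$ is
\[
\bigl(\pi(\ker\partial_i^A)+\mathrm{im}\,\partial_{i+1}^B\bigr)\big/\,\mathrm{im}\,\partial_{i+1}^B .
\]
The matrices have at most $n$ rows and columns, and entries of absolute value $O(\log n)$. Over $\mathbb Z$, this group is found in polynomial time from Hermite and Smith normal forms~\cite{KB79}. Over a field, Gaussian elimination suffices.

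It remains to compute cup products in $A$. Apply $t\mapsto(\max\{2t-1,0\},\min\{2t,1\})$ to each coordinate. This is the usual cellular approximation of the diagonal of a cube. It preserves faces and commutes with forgetting coordinates, and so does its linear homotopy to the diagonal. Both therefore descend to $A$. On a $j$-cell we obtain the usual formula with $2^j$ terms, each followed by truncation. The cell has $3^j$ faces in its piece, all of which were listed, so the number of terms is polynomial.
\end{proof}

\subsection{Simplices do not suffice}

The usual simplicial constructions place their vertices on the manifold and join only points that are close relative to the feature size. No such construction can have polynomial size. Consider the unit sphere $S^d\subset\R^{d+1}$, on which $\lfs=1$.

\begin{proposition}\label{prop:lower}
Let $L$ be a finite simplicial complex with vertices on $S^d$ and edges of length at most $1$. Map $L$ to $S^d$ linearly and then radially. If this map is nonzero on $\Ho_d$ for some coefficients, then $L$ has at least $(\sqrt{2d}/e)^d$ simplices of dimension $d$.
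\end{proposition}
\begin{proof}
Vertices of a simplex have inner products at least $1/2$, so all points of the simplex have norm at least $1/\sqrt2$. Radial projection is thus defined there, and it multiplies $d$-volume by at most $2^{d/2}$. A $d$-simplex of $L$ has volume at most $1/d!$ by Hadamard's inequality. The $d$-skeleton must map onto $S^d$, since otherwise the map would vanish on $\Ho_d$. The volume of $S^d$ is at least that of the unit $d$-ball, which contains a cube of side $2/\sqrt d$. So the number of $d$-simplices is at least $d!\,(2/\sqrt d)^d\,2^{-d/2}\geq(\sqrt{2d}/e)^d$.
\end{proof}

A smallest $\eps$-sample of $S^d$ has $n\leq(3/\eps)^{d+1}$ points. As $d\to\infty$, the bound is therefore $n^{\Omega(\log\log n)}$, whereas {\sc CubeTopo} uses at most $n$ cells. A lower bound of the same order is proved in~\cite{CKR16} for a different task, the approximation of \v{C}ech persistence within a factor tending to $1$.

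\section{Discussion}

Theorem~\ref{thm:main} shows that, for sufficiently dense noise-free samples, computing the homology of a manifold costs only polynomially more than reading the sample, whatever the dimension. Its constants rule out a direct implementation, and we report no experiments.

\paragraph{Extensions.}
We leave three questions open.

{\bf Constants:} The value of $K$ comes from a crude estimate in Proposition~\ref{prop:code}. Propositions~\ref{prop:interleave} and~\ref{prop:truncate} hold for any complete code and any $K\geq1$, and completeness can be checked. It would be useful to know how small $K$ can be, and whether linear size is possible for a moderate $\eps$.

{\bf Homotopy type:} The manifold is a homotopy retract of both $A$ and $B$. We do not know how to compute, within the same bounds, a single complex that is homotopy equivalent to it.

{\bf Noise:} Section~\ref{sec:cubes} applies to any finite Euclidean point set. The choice of scale in Section~2, however, uses the directions of arbitrarily short chords, and so it needs the points to lie on $\X$.

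\appendix

\section{Proof of Proposition~\ref{prop:retract}}\label{app:flow}

We use a gradient-like vector field, as in~\cite{Gr93}. Let $U=\{y:0<\dist(y,\X)<g(y)/10\}$. Let $y\in U$ and $t=\dist(y,\X)$, and let $x,x'$ be nearest points of $y$ in $\X$. Then $g(x)>9t$ and $|x-x'|\leq2t$, so Theorem~\ref{thm:lean}(2) applies to $x,x'$. Since $y-x$ is normal at $x$,
\[
|x-x'|^2=2\langle y-x,x'-x\rangle\leq4\beta t\,|x-x'| .
\]
Hence the unit directions from $y$ to its nearest points differ by at most $4\beta$.

Fix one of these directions. The set of nearest points is upper semicontinuous. So for all $y'$ close to $y$, the fixed direction has inner product greater than $1/2$ with every unit direction from $y'$ to a nearest point. A partition of unity gives a smooth vector field on $U$, of norm at most $1$, with the same property. Along its trajectories, the distance to $\X$ decreases at rate at least $1/2$.

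Start at $y\in\Omega\setminus\X$, with $t=\dist(y,\X)$. The maximal trajectory exists for time at most $2t$ and has length at most $2t$, so it has a limit point. Along it, $g\geq18t$ and the distance to $\X$ is at most $t$. By maximality the limit is not in $U$, so it is in $\X$. Call it $\rho(y)$, and let $\rho$ be the identity on $\X$.

The bound $|\rho(y)-y|\leq2\,\dist(y,\X)$ gives continuity at points of $\X$. At any other point $y$, follow the flow for a fixed time until the distance to $\X$ is as small as desired. Trajectories that start near $y$ are nearby at that time, and the same bound controls the rest of their motion. \qed

\section{Dimension-free estimation of tangent spaces}\label{app:tangent}

We prove Proposition~\ref{prop:tangent}. Put $\tau=(\beta/20)^2$ and $\delta=8\sqrt\eps$. Our constants satisfy $\sqrt\eps\leq\tau^2/1000$, so $2\delta\leq\tau^2$. Fix $p\in P$, and write $T=T_p$ and $\Pi=\Pi_p$. Let
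\[
U_r=\Bigl\{\frac{q-p}{|q-p|} : q\in P,\ 0<|q-p|\leq r\Bigr\},\qquad r^*=2\sqrt\eps\,\lfs(p).
\]
By~\eqref{eq:standard}, every vector of $U_{r^*}$ is within $\delta$ of $T$. By Proposition~\ref{prop:density}(1), every unit vector of $T$ is within $\delta$ of a vector of $U_{r^*}$.

The algorithm does not know $r^*$. It tries the distances $r=|q-p|>0$ in increasing order, and stops at the first one that passes the following steps.
\begin{enumerate}
\item Start with $W=\{0\}$. While some $u\in U_r$ has $\dist(u,W)>\tau$, replace $W$ by the span of $W$ and $u$. Reject $r$ if $\dim W$ reaches $2d$.
\item Construct a set $V$ of unit vectors of $W$ such that every unit vector of $W$ is within $\tau$ of $V$. Put $H(v)=\max_{u\in U_r}\langle u,v\rangle^2$.
\item Start with the symmetric matrix $S=0$ on $W$, and write $S(v)=v^{\mathsf T}Sv$. While some $v\in V$ has $|S(v)-H(v)|>2\tau$, subtract $\mathrm{sign}(S(v)-H(v))\,\tau vv^{\mathsf T}$ from $S$. Reject $r$ if more than $d/\tau^2$ updates occur.
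\item If the form $S(v)-(1-10\tau)|v|^2$ is positive definite on some $d$-dimensional subspace of $W$, return such a subspace as $\tilde T_p$. Otherwise reject $r$.
\end{enumerate}

\paragraph{Running time.}
Let $m=\dim W$. For $V$, take the nonzero points of norm at most $2$ in the grid $(\tau/\sqrt m)\mathbb Z^m$, and normalize them. The grid cubes centered at these points lie in a ball of radius $3$, and the unit $m$-ball has volume at most $(2\pi e/m)^{m/2}$. Therefore
\[
|V|\leq(13/\tau)^{2d}\leq(4\sqrt\eps)^{-d}\leq n,
\]
by Proposition~\ref{prop:density}(2). The points can be listed coordinate by coordinate. Step 4 is carried out by symmetric Gaussian elimination. All steps thus take polynomial time.

\paragraph{An accepted radius $r\leq r^*$ gives a good estimate.}
When step 3 succeeds, the net property gives $\|S\|\leq1+2\tau+2\tau\|S\|$, so $\|S\|\leq2$. On the unit sphere, $S$ is then $4$-Lipschitz and $H$ is $2$-Lipschitz. Hence
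\begin{equation}\label{eq:fit}
|S(v)-H(v)|\leq8\tau\quad\text{for all unit vectors }v\in W .
\end{equation}
A unit vector $v\in\tilde T_p$ thus has $H(v)>1-18\tau$. This means that $|v-\langle v,u\rangle u|<\sqrt{18\tau}$ for some $u\in U_r$. It follows that $\dist(v,T)\leq\sqrt{18\tau}+\delta\leq5\sqrt\tau=\beta/4$.

\paragraph{The set $U_{r^*}$ is accepted.}
For step 1 we use a determinant argument of the kind found in~\cite{DPW13}. Suppose that $2d$ vectors are chosen. The parallelepiped they span has volume greater than $\tau^{2d}$. This volume is the product of the singular values of their matrix. The squares of the $d$ largest singular values sum to at most $2d$. The squares of the others sum to at most $2d\delta^2$, since all the vectors are within $\delta$ of the $d$-dimensional space $T$. By the inequality of arithmetic and geometric means, the volume is at most $2^{d/2}(2\delta^2)^{d/2}=(2\delta)^d\leq\tau^{2d}$. This is a contradiction.

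For step 3, the two properties of $U_{r^*}$ give $\bigl|\sqrt{H(v)}-|\Pi v|\bigr|\leq\delta$ for every unit vector $v$. So the form $S^*(v)=|\Pi v|^2$ on $W$ satisfies $|S^*(v)-H(v)|\leq2\delta\leq\tau$. Its squared Frobenius norm is at most $d$. We now argue as for the perceptron~\cite{No62}. At each update, $S(v)-S^*(v)$ has the sign of $S(v)-H(v)$ and absolute value greater than $\tau$. The squared Frobenius norm of $S-S^*$ therefore drops by more than $2\tau^2-\tau^2=\tau^2$. So at most $d/\tau^2$ updates occur.

For step 4, every unit vector $v\in T$ is within $\delta+\tau\leq2\tau$ of $W$. Hence the projection of $T$ to $W$ has dimension $d$. The normalized projection $v'$ of $v$ satisfies $S^*(v')\geq\langle v,v'\rangle^2\geq1-4\tau^2$. By~\eqref{eq:fit},
\[
S(v')\geq1-4\tau^2-\tau-8\tau>1-10\tau .
\]
So step 4 succeeds. The algorithm therefore stops at a radius $r\leq r^*$, and its output satisfies $\|\tilde\Pi_p-\Pi_p\|\leq\beta/4$. \qed

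\end{document}
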